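\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\bar u}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}

\title{Selection for Lower Transmissibility among Long-Lived Consumers\\ on Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consumer that converts hosts more quickly leaves more offspring in the short run, yet simulations show that it can lose in the long run. We prove that it does lose in the continuous-time, nearest-neighbor host--consumer model on regular trees of large degree, with no tradeoff between transmissibility and mortality. We assume that consumers are long-lived, that transmissibilities are bounded and at least five times a host's total birth rate, and that the initial densities lie in a specified window. Among strains of similar transmissibility, the slowest then rises from any given positive share to a share as close to one as we please, provided the degree is large enough, and it keeps that share for all later times. Much faster strains cannot invade when sufficiently rare. The same takeover holds at fixed large times on random regular graphs and on $\mathbb Z^d$ for large $d$. Pair approximation predicts the opposite outcome. The proof uses a closure that becomes exact at large degree, and which an entropy inequality justifies uniformly in time.
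\end{abstract}

\noindent\emph{Section~\ref{sec:model} defines the model and quotes the two main tools. Section~\ref{sec:results} states the theorems, derives the closure, analyzes it, and carries the conclusions back to graphs of finite degree. Section~\ref{sec:discussion} compares the outcome with pair approximation and says what remains open.}

\section{Introduction}

When two consumers differ only in how fast they convert a shared host, mass action awards the contest to the faster one. On a lattice, simulations give a different verdict. Transmissibility that starts high evolves downward, although nothing in the rules charges a price for it \cite{rand,haraguchi,rauch}. Stacey's thesis \cite[Chapters 3 and 8]{thesis}, extending work with Gros and Bar-Yam \cite{sgb}, studies this effect as a test of the standard analytical methods. Mean-field theory misses it, and so, with few exceptions, does pair approximation \cite{aguiar}. The thesis also finds that faster strains invade on a random regular graph of degree four. It infers that such graphs lack an essential feature of space, and that pair approximation may be adequate on them.

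There is a substantial theory of prudent exploitation built on moment equations and simulation \cite{lionboots,liongandon}, and the benefit of eating a local prey population slowly is familiar from patch models as the milker--killer dilemma \cite{milker}. Rigorous results on related particle systems tend to follow the mean-field ordering \cite{durrett}. For example, the multitype contact process with equal death rates is won by the type with the higher birth rate \cite{neuhauser}. We know of no published proof that a \emph{small reduction} in transmissibility is favored in the nearest-neighbor host--consumer model, which is what gradual evolution toward restraint requires.

We give such a proof for long-lived consumers of high transmissibility on graphs of large degree. It covers trees, random regular graphs and high-dimensional lattices, where the simple approximations would seem safest. Fitness is governed by the sum of two exponents. One measures how fast an infection climbs a family tree of hosts, and it increases with transmissibility. The other measures how many hosts the infection then eats on its way down, and it decreases. The second effect is slightly the stronger.

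Several ingredients are borrowed. The downward pursuit is the birth-and-assassination process of Aldous and Krebs \cite{aldous}, the large-degree limit of chase-escape \cite{kordzakhia}, whose total progeny was analyzed by Bordenave \cite{bordenave}. Our closure uses the test-node idea from message passing for epidemics \cite{karrer}. The comparison of nearby strains uses log-convexity in the manner of Kingman \cite{kingman}. Control over unbounded times comes from inequalities for factors of i.i.d.\ processes \cite{bsv,bgh}.

\section{Model and Methods}\label{sec:model}

Each site of a $k$-regular graph is empty, holds a host, or holds a consumer of one of finitely many strains. A host reproduces into each empty neighbor at rate $1/k$; this fixes the unit of time. A consumer of strain $i$ converts each adjacent host into a consumer of strain $i$ at rate $\tau_i$, its \emph{transmissibility}. Every consumer dies at rate $v$, leaving its site empty. Hosts have no other cause of death. These are the rules of \cite[\S3.2]{thesis}, run in continuous time.

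Occupied sites will be sparse, so by a \emph{density} we always mean $k$ times a probability. Write $h^k(t)$ and $c_i^k(t)$ for the densities of hosts and of strain $i$, and put $c^k=\sum_i c_i^k$ and $n^k=h^k+c^k$. Initially the sites are independent and identically distributed.

For $\sigma^2>4\alpha>0$, define
\[
\mu(\alpha,\sigma)=\tfrac12\big(\sqrt{\sigma^2+4\alpha}-\sigma\big),\qquad
\theta(\alpha,\sigma)=\tfrac12\big(\sigma-\sqrt{\sigma^2-4\alpha}\big),\qquad \varphi=\mu+\theta ,
\]
so that $\mu(\sigma+\mu)=\alpha=\theta(\sigma-\theta)$. A single argument means $\alpha=\sigma$. Squaring gives
\begin{equation}\label{eq:phi}
\boxed{\varphi(\sigma)^2=\frac{8}{1+\sqrt{1-16/\sigma^2}},}
\end{equation}
and hence $\varphi'(\sigma)<0$ for $\sigma>4$. With no argument, these functions are evaluated at the smallest transmissibility $\tau$. Set
\[
\gamma=\theta/\mu,\qquad c_*=v^{1/\gamma}.
\]
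For $\tau\ge5$ we have $\mu<1<\theta<1.4$ and $1<\gamma\le(1+\sqrt5)/2$.

On the $k$-regular tree $\TT_k$, construct the process from independent Poisson birth arrows, attack arrows and death marks. Any label assigned to the sites by a measurable rule that commutes with tree automorphisms, using these marks, the initial states and possibly further independent site variables, is a \emph{factor of i.i.d.} We use two facts about such a factor $f$.
\begin{itemize}
\item If $f$ is square-integrable, its average over the $k$ neighbors of a site has variance at most $(4/k)\operatorname{Var}f$ \cite[Theorem 2.2]{bsv}.
\item If $f$ takes finitely many values, its joint Shannon entropy on those $k$ neighbors is at least $k-1$ times its entropy at one site \cite[Theorem 5]{bgh}.
\end{itemize}
They have three consequences as $k\to\infty$, regardless of how long the process has been running.
\begin{enumerate}
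\item[(a)] If a factor set contains a site with probability $O(1/k)$, the number of its members adjacent to a site has bounded second moment.
\item[(b)] Suppose a factor has a fixed finite alphabet and is non-null with probability $O(1/k)$. Then the counts of the non-null labels around a site are asymptotically independent Poisson variables. Indeed, the law of the $k$ labels has relative entropy $O(k^{-1}\log k)$ with respect to the product law, and Pinsker's inequality applies.
\item[(c)] Place a fixed finite rooted tree in $\TT_k$ by independent random-walk steps, and evaluate a uniformly bounded factor at each of its vertices. The expectation of the product differs from the product of the expectations by $O(k^{-1/2})$. To see this, remove the leaves one at a time using the variance bound.
\end{enumerate}

\section{Results}\label{sec:results}

\subsection{Selection for Restraint}

\begin{theorem}\label{thm:tree}
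Fix $K>5$. For every sufficiently small $\delta>0$ there is $v_0>0$ with the following property. Let $0<v<v_0$, let $5\le\tau=\tau_1<\tau_2<\dots\le K$ be finitely many transmissibilities, and let $\zeta>0$. There is $\xi_0>0$ such that, for every $\eta>0$, there are $T$ and $k_0$ for which the following holds on $\TT_k$ whenever $k\ge k_0$. If the initial densities satisfy
\begin{gather}
c_*v^{\delta}\le c(0)\le c_*v^{-\delta},\qquad v^3\le h(0)\le v\,c(0),\label{eq:init}\\
c_1(0)\ge\zeta,\qquad \sum_{i:\ \tau_i>\tau+\delta^2}c_i(0)\le\xi_0,\label{eq:init2}
\end{gather}
then
\[
c_*v^{4\delta}\le c^k(t)\le c_*v^{-3\delta}\quad\text{for all }t\ge0,\qquad
c_1^k(t)\ge(1-\eta)\,c^k(t)\quad\text{for all }t\ge T .
\]
\end{theorem}

Since $\zeta$ is arbitrary, a rare strain displaces a resident that is faster by any amount up to $\delta^2$. A rare faster strain fails whatever its transmissibility in $(\tau,K]$. Limits of time averages give a stationary distribution in which hosts and consumers coexist and the slowest strain has a share of at least $1-\eta$.

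Random $k$-regular graphs converge locally to $\TT_k$. At each fixed $k$ and $t$, their empirical densities therefore converge to those in Theorem~\ref{thm:tree} as the number of vertices grows. Lattices are covered by the next statement.

\begin{theorem}\label{thm:lattice}
Let $G_k$ be $k$-regular graphs, with $k\to\infty$, in which any two sites have $o(k)$ common neighbors; for example, $\mathbb Z^d$ with $k=2d$. Fix parameters and initial densities as in Theorem~\ref{thm:tree}. For each fixed $t\ge T$, uniformly over sites,
\[
\liminf_{k\to\infty} c^k(t)\ge c_*v^{4\delta},\qquad \liminf_{k\to\infty}c_1^k(t)/c^k(t)\ge1-\eta .
\]
\end{theorem}

Here is the picture that guides the proof. A host usually ends up being eaten through its parent. With probability of order $v$ it escapes that fate and founds a colony. An infection entering the colony from outside climbs to the founder by age $x$ with probability about $ce^{\mu x}$. Having converted a founder of age $x$, it eats about $e^{\theta x}$ descendants, who keep reproducing while they are chased. If founders live to age $L$, balance requires $ce^{\mu L}\approx1$ and $ve^{\theta L}\approx1$, whence $c\approx c_*$. A rare strain of transmissibility $\sigma$ then has reproductive ratio about $e^{(\varphi(\sigma)-\varphi(\tau))L}$. By \eqref{eq:phi}, this is below one when $\sigma>\tau$. The proof will not assume that the ecosystem settles to an equilibrium.

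\subsection{An Exact Closure}

Choose an origin of time, and call the hosts alive at that moment \emph{old}. For $0\le s\le t$, let $N(s,t)$ be the density of hosts alive throughout $[s,t]$, and let $I_i(s,t)$ be the rate at which strain $i$ converts them at time $t$. Put
\[
h(t)=N(t,t),\qquad J_i(t)=I_i(t,t),\qquad J=\textstyle\sum_iJ_i,\qquad c=\sum_ic_i,\qquad n=h+c.
\]

Next imagine a \emph{test host}, born at time $s$, which records attacks but is immune to them. Let $u(s,t)$ be the probability that no neighbor other than its parent has attacked it by time $t$. Let $a_i(s,t)$ be the mean number of those neighbors that are consumers of strain $i$ and have not yet attacked. The corresponding quantities for the parent, multiplied by $h(s)$, are $R(s,t)$ and $P_i(s,t)$. The equations are
\begin{align}
u(s,t)&=\exp\Big(-\int_s^t\sum_i\tau_ia_i(s,t')\,dt'\Big),\qquad c_i'=J_i-vc_i,\label{eq:u}\\
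a_i(s,t)&=c_i(s)e^{-(\tau_i+v)(t-s)}+\int_s^te^{-(\tau_i+v)(t-t')}\Big[J_i(t')+\tau_i\int_s^{t'}(ua_i)(r,t')\,dr\Big]dt',\label{eq:a}\\
P_i(s,t)&=\int_s^te^{-(\tau_i+v)(t-t')}I_i(s,t')\,dt',\qquad R(s,t)=h(s)-\int_s^t\sum_i\tau_iP_i(s,t')\,dt',\label{eq:P}\\
N(s,t)&=N(0,t)+\int_0^s(uR)(r,t)\,dr,\qquad \partial_tN(0,t)=-\sum_iI_i(0,t),\label{eq:N}\\
I_i(s,t)&=I_i(0,t)+\tau_i\int_0^s\big(u\,(P_i+a_iR)\big)(r,t)\,dr.\label{eq:I}
\end{align}
Old hosts carry unknown correlations from the past. We allow their conversion rates $I_i(0,\cdot)$ to be any nonnegative measures for which
\begin{equation}\label{eq:old}
N(0,t)\le h(0)\exp\Big(-\tfrac12\int_0^{t-1}\big(1-u(r,t-1)\big)\,dr\Big),\qquad t\ge1 .
\end{equation}
A \emph{solution} is a nonnegative solution of \eqref{eq:u}--\eqref{eq:old}. Derivatives in $t$ are understood as measures, and functions are locally bounded and right-continuous.

\begin{proposition}\label{prop:closure}
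Consider processes on $\TT_k$ with $k\to\infty$, fixed rates $\tau_i\ge5$ and $v\le1$, and times $t_k$ with $n^k(t_k)\le1$. Move the origin of time to $t_k$. Along a subsequence there is a solution such that $h^k\to h$ and $c_i^k\to c_i$ at positive continuity points, $n^k\to n$ locally uniformly, and $c_i(0)\ge\lim c_i^k(0)$. If every $t_k=0$, the initial densities converge to those of the solution, and
\begin{equation}\label{eq:fresh}
I_i(0,t)=h(0)\,\tau_i\,(ua_i)(0,t).
\end{equation}
\end{proposition}

\begin{proof}
It suffices to work on a bounded interval $[0,T]$ and diagonalize. Since $n^k(t)\le e^t$, a given site is occupied at some time in $[0,T]$ with probability $O(1/k)$. Let $X_r(y)$ count the hosts adjacent to $y$ at time $r$, so that their birth arrows reach $y$ at rate $X_r(y)/k$. By (a) and Cauchy--Schwarz,
\[
\EE\big[X_r(y);\ y\text{ is occupied at some time in }[0,r]\big]=O(k^{-1/2}).
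\]
Thus $(n^k)'=h^k-vc^k+o(1)$, and sites with two successive occupants have density $o(1)$. Define $N^k$ and $I_i^k$ by their descriptions above. Helly's theorem gives subsequential limits; we absorb any atom at time $0$ into the initial values. The balance equations for $c_i$ and $N(0,\cdot)$ hold exactly for each $k$.

\emph{Adding a host.} The density of births at time $r$ that lead to a given fate is
\[
\EE\big[X_r(y)\,\mathbf 1\{y\text{ empty at }r\}\,\mathbf 1\{\text{fate}\}\big],
\]
where the fate is evaluated in a copy of the process restarted at $r$ with a host added at $y$. We couple this copy to the original, which we call the \emph{base}. Take an independent set of new marks, and let $S$ be the set of sites reached from $y$ by time-ordered paths of new birth arrows in $[r,T]$. The copy uses the new marks on $S$ and on all edges meeting $S$, and the base marks elsewhere. It has the correct law, because the event $S=A$ depends only on new marks on edges meeting $A$.

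The set $S$ is a Yule tree placed by random-walk steps, independently of the base. With probability $1-o(1)$, even after weighting by $X_r(y)$, three things hold: the placement is injective; $S$ is empty in the base throughout $[0,T]$; and no new birth arrow enters $S$ from a site that is occupied in the base during $[0,T]$.

Assume they do. Each component of $\TT_k\setminus S$ is attached by a single edge $zw$ with $w\in S$. It evolves as in the base until the individual at $w$ has become a consumer. After that it could affect $S$ only by a birth from $z$ into $w$. If $z$ is ever occupied in the base, there is no such arrow; if not, the component never departs from the base. The fate of the added family is therefore determined by its internal marks, together with the time and strain of the first attack on each member from an adjacent \emph{base} consumer.

\emph{Independence.} Fix the genealogy and the birth times. A site outside $S$ has at most one neighbor in $S$, so we may regard its new attack clocks as extra independent variables attached to that site. For each member of the family, label every site by the strain and time of the first attack it would make after that member's birth, rounding times to a finite grid. For $y$, also record whether the site holds a host at time $r$. By (b) and (c), the labels around the different members converge to independent Poisson collections. The weight $X_r(y)$ is uniformly integrable by (a). It adds one independent host, the parent, to the collection around $y$.

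For almost every birth time $s$, the limiting intensity of outside attacks by strain $i$ is $\tau_i$ times the $c_i$ and $J_i$ terms of \eqref{eq:a}. The parent's attack has density $\tau_iP_i(r,t)/h(r)$, with $P_i$ given by \eqref{eq:P}. These densities are bounded, so the grid can be refined. The children of a test host arrive as a Poisson process and head independent branches, which supply the last term of \eqref{eq:a}. Hence the first attacks from its non-parent neighbors are Poisson with intensities $\tau_ia_i$, independently of the parent. This gives \eqref{eq:u}.

A real host behaves as a test host until it is first attacked. So hosts born at $r$ survive to $t$ with density $uR$, and are converted by strain $i$ with density $\tau_iu(P_i+a_iR)$. Integrating over $r$ gives \eqref{eq:N} and \eqref{eq:I}. If $t_k=0$, the same argument applies to an initial host, which has no parent, and gives \eqref{eq:fresh}.

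\emph{Old hosts.} These are converted at least as fast as they are attacked by their own children born after time $0$. Add to the labels whether a site holds an old host throughout $[0,t]$. A parent follows its base trajectory until the added child attacks it. Integrating the preceding calculation over the child's birth time, we find that this attack rate converges for almost every $t$ to $N(0,t)\lambda(t)$. Here $\lambda$ is the intensity of attacks by children on a test host born at time $0$. Thus $N(0,t)\le h(0)\exp(-\int_0^t\lambda)$. A converted child attacks within one time unit with probability at least $1/2$, and \eqref{eq:old} follows.
\end{proof}

We now study solutions in their own right. Put
\[
\ell=\log(1/v),\qquad \eps=\delta^2,\qquad c_-=c_*v^{4\delta},\qquad c_+=c_*v^{-3\delta}.
\]
The constant $B$ and the constants in $O(\cdot)$ depend only on $K$. The constant $C$ may also depend on $\delta$, and $C_v$ on $v$ as well. All may change from line to line. We take $\delta$ small, and then $v$ small.

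A solution is \emph{regulated} on an interval if $c\ge c_-$ and $n\le c_+$ there. It is \emph{prepared} if it satisfies \eqref{eq:init} and \eqref{eq:fresh}. In every solution,
\begin{equation}\label{eq:balance}
h'=h-J,\qquad n'=h-vc,\qquad e^{vt}c_i(t)\ \text{is nondecreasing}.
\end{equation}
Differentiation shows that $Q=R-N-\sum_iP_i$ equals $v\int_s^t\sum_iP_i$. If the strains present have transmissibilities in $[\tau,\sigma]$, then $(v/\sigma)(h(s)-R)\le Q\le(v/\tau)h(s)$, and so
\begin{equation}\label{eq:R}
\sigma(N-R)\le\partial_tR\le\tau(N-R)+v\,h(s),\qquad R(s,t)\ge\frac{v\,h(s)}{\sigma+v}.
\end{equation}

\subsection{Climbing the Family Tree}

Write $\ub_L(x)=\min\{1,e^{-(x-L)/4}\}$. The shorthand $u\le\ub_L$ means $u(s,t)\le\ub_L(t-s)$. Parameters $(\alpha,\sigma)$ below always satisfy $5\le\sigma\le K+1$ and $\sigma\le\alpha<\sigma^2/4$.

\begin{lemma}\label{lem:up}
Suppose $m\ge0$ and $m'+vm\ge0$, and that $a\ge0$ satisfies
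\[
\partial_ta=-(\sigma+v)a+m'+vm+\alpha\int_s^t(ua)(r,t)\,dr,\qquad a(s,s)=m(s).
\]
Then $a(s,t)\le m(t)e^{\mu(\alpha,\sigma)(t-s)}$. If $u\le\ub_L$ up to time $t$, then also $a(s,t)\le Cm(t)e^{\mu(\alpha,\sigma)\min(t-s,L)}$.
\end{lemma}

\begin{proof}
Fix $t$ and let $A(x)=\sup_{x\le t'\le t}e^{vt'}a(t'-x,t')$. Since $e^{vt}m(t)$ is nondecreasing,
\[
A(x)\le e^{vt}m(t)+\alpha\int_0^xe^{-\sigma(x-y)}\int_0^y\ub_L(z)A(z)\,dz\,dy,
\]
with $L=\infty$ in the first case. The function $e^{vt}m(t)e^{\mu(\alpha,\sigma)x}$ is a supersolution. For $x>L$, use $A(x)\le e^{vt}m(t)+(\alpha/\sigma)\int_0^x\ub_LA$, Gronwall's inequality and $\int_L^\infty\ub_L=4$.
\end{proof}

In particular, if $c\le b$ on $[s,t]$ and no strain present is faster than $\sigma$, then
\begin{equation}\label{eq:ulower}
1-u(s,t)\le Bb\,e^{\mu(\sigma)(t-s)}.
\end{equation}
The converse needs consumers only during the later part of a host's life. This will matter when we bound the population overshoot.

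\begin{lemma}\label{lem:cutoff}
For $v^2\le b\le c_+$ there is $L(b)=(1/\mu+O(\eps))\log(1/b)$ with the following property. If $c\ge b$ on $[s+\frac12\log(1/b),\,t]$, then $u(r,t')\le\ub_{L(b)}(t'-r)$ for $s\le r\le t'\le t$. If $s=0$, then also $N(0,t')\le h(0)\ub_{L(b)}(t')$.
\end{lemma}

\begin{proof}
Let $w=1-u$ and $q(y)=\int_0^y\tau e^{-(\tau+v)y'}dy'$. A consumer of any strain attacks a given neighbor within time $y$ with probability at least $q(y)$. Integrating \eqref{eq:a} therefore gives
\begin{equation}\label{eq:Lambda}
-\log u(r,t')\ge c(r)q(t'-r)+(\mathcal Kw)(r,t'),
\end{equation}
where $(\mathcal Kf)(r,t')=\int_r^{t'}q'(t'-y)\int_r^yf(r',y)\,dr'\,dy$.

Set $X=j/\mu$ and $Y=j/(\tau+\mu)$, where $j$ is the largest integer with $be^{\mu(X+Y)}\le\eps$. Then $X\ge\frac67(X+Y)$, so $X-1\ge\frac12\log(1/b)$. Fix $r_0\ge s$ with $r_0+X+Y\le t$. For $r_0\le r\le t'\le r_0+X+Y$, define
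\[
f_0(r,t')=(1-\eps)\,b\,q(t'-r)\,\mathbf 1\{X-1\le r-r_0\le X\},\qquad f_{l+1}=(1-\eps)\mathcal Kf_l .
\]
Because $\mu(\tau+\mu)=\tau$, induction gives $f_l/(1-\eps)\le be^{\mu(t'-r)}\le\eps$. Because $1-e^{-z}\ge(1-\eps)z$ for $0\le z\le\eps$, induction in \eqref{eq:Lambda} gives $w\ge f_l$ for every $l$.

The integral defining $f_j(r_0,r_0+X+Y)$ runs over $j$ gaps between births, whose sum lies in $[X-1,X]$, and over $j+1$ attack delays. Keep only those delays whose sum is at most $Y$. Then
\[
w(r_0,r_0+X+Y)\ge(1-\eps)^{j+1}\,b\;\frac{X^j-(X-1)^j}{j!}\;\frac{(\tau Y)^{j+1}}{(j+1)!}\;e^{-(\tau+v)Y}.
\]
We have $\tau XY=j^2$ and $2j-\tau Y=\mu(X+Y)$. By Stirling's formula the right side is at least $b^{B\eps}$.

Since $q(1)\ge1/2$, inequality \eqref{eq:Lambda} also gives $u(r,t')\le\exp(-\frac12\int_r^{t'-1}w(r',t'-1)\,dr')$. Consider hosts born after $s$, at times up to $t$. If $w\ge w_0$ for all of them at age $x$, then $u\le e^{-w_0y/2}$ for all of them at age $x+y+1$. With $y=8$, the lower bound $w_0$ improves to $\min(2w_0,1/2)$ in nine time units. After $O(\eps)\log(1/b)$ such steps we have $w_0=1/2$. One more application, with general $y$, gives the bound on $u$. Inequality \eqref{eq:old} gives the same bound for old hosts.
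\end{proof}

\subsection{Descending the Family Tree}

For $\vartheta>0$, let $F_\vartheta(x)=\exp(\vartheta\int_0^x\ub_L)$. This lies between $e^{\vartheta\min(x,L)}$ and $e^{4\vartheta}e^{\vartheta\min(x,L)}$. Since $\ub_L$ is nonincreasing and at most one,
\begin{equation}\label{eq:F}
F_\vartheta'=\vartheta\ub_LF_\vartheta,\qquad F_\vartheta''-\sigma F_\vartheta'+\alpha\ub_LF_\vartheta\le(\vartheta^2-\sigma\vartheta+\alpha)\,\ub_LF_\vartheta .
\end{equation}

We first bound the hosts by a sum over founders. Let $\nu(dr)$ be $v\,h(r)\,dr$ plus an atom of mass $h(0)$ at $0$. Let $f_r(t)=u(r,t)$ for $r>0$, and $f_0(t)=N(0,t)/h(0)$. For $r\le s\le t$, define
\[
N^r(s,t)=f_r(t)+\int_r^s(uR^r)(s',t)\,ds',\qquad \partial_tR^r=\tau(N^r-R^r),\qquad R^r(s,s)=N^r(s,s).
\]
By \eqref{eq:R},
\[
R(s,t)\le v\,h(s)+h(s)e^{-\tau(t-s)}+\int_s^t\tau e^{-\tau(t-t')}N(s,t')\,dt'.
\]
Substitute this into \eqref{eq:N} and iterate the resulting positive Volterra inequality. For any weight $F\ge0$, we obtain
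\begin{equation}\label{eq:super}
F(t)N(0,t)+\int_0^tF(t-s)(uR)(s,t)\,ds\le\int_{[0,t]}W^r(t)\,\nu(dr),
\end{equation}
where $W^r(t)=F(t-r)f_r(t)+\int_r^tF(t-s)(uR^r)(s,t)\,ds$. From now on, $\vartheta=\theta+O(\eps)$ is the smaller root of $\vartheta^2-(\tau-\eps)\vartheta+\tau=0$.

\begin{lemma}\label{lem:yield}
Suppose $u\le\ub_L$ for all births and times in $[r,t]$, and $f_r(t')\le\ub_L(t'-r)$ there. For $F=F_\vartheta$, and hence also for $F=1$,
\[
W^r(t)\le Ce^{(\vartheta+\eps)L}e^{-\eps(t-r)}.
\]
\end{lemma}

\begin{proof}
Let $V(t)=\int_r^tF'(t-s)R^r(s,t)\,ds$. By Fubini's theorem, $\int_r^tF'(t-s)N^r(s,t)\,ds=W^r(t)-N^r(t,t)$. Using \eqref{eq:F},
\begin{align*}
V'&=(\vartheta-\tau)N^r(t,t)+\int_r^t(F''-\tau F'+\tau uF)R^r\,ds+\tau F(t-r)f_r(t)\\
&\le-\eps V+\tau(\ub_LF)(t-r).
\end{align*}
Both the supremum and the integral of $e^{\eps x}(\ub_LF)(x)$ are at most $Ce^{(\vartheta+\eps)L}$. The claim follows, because $W^r(t)\le(\ub_LF)(t-r)+V(t)/\vartheta$.
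\end{proof}

The matching lower bound follows the colonies through one generation. Its length is
\[
T_*=\frac{\tau-\theta}{\theta(\tau-2\theta)}\,\ell\ \in[\ell/2,2\ell].
\]

\begin{lemma}\label{lem:growth}
Let $s\ge1$ and $c_-\le b\le3c_+$. Suppose $c\le b$ on $[s-1,s+3\ell]$, and no strain present is faster than $\tau+\eps$. Then there is $s'=s+(1+O(\delta))T_*$ with
\[
h(s')\ge v^{B\eps}(c_*/b)^\gamma\,h(s).
\]
\end{lemma}

\begin{proof}
Put $\sigma=\tau+\eps$, $\hat\theta=\theta(\sigma)$ and $L=\log(1/b)/\mu(\sigma)$. By \eqref{eq:ulower}, $u\ge1-\eps$ in this time interval at ages up to $(1-\eps)L$. By \eqref{eq:N} and \eqref{eq:R},
\[
R(r,t)\ge\int_r^t\sigma e^{-\sigma(t-t')}\int_0^r(uR)(r',t')\,dr'\,dt'.
\]
Insert this $j$ times into $h(t)\ge\int_0^t(uR)(r,t)\,dr$, and integrate over $t$. We get an integral over birth times $r_0<\dots<r_j$ and times $t_0<\dots<t_j=t$, subject to $r_l\le t_{l-1}$. With $x_l=r_l-r_{l-1}$ and $y_l=t_l-t_{l-1}$, the integrand is
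\[
R(r_0,t_0)\prod_{l=0}^ju(r_l,t_l)\prod_{l=1}^j\sigma e^{-\sigma y_l}.
\]
Since $\hat\theta(\sigma-\hat\theta)=\sigma$, the last product equals $\exp(\hat\theta\sum_l(x_l-y_l))$ times a probability density. Under that density the $x_l$ and $y_l$ are independent exponential variables of rates $\hat\theta$ and $\sigma-\hat\theta$. Let $D>0$ be the mean of $x_l-y_l$.

Take $j=\lfloor(1-6\eps)L/D\rfloor$, $r_0\in[s-1,s]$, and $t_0-r_0-(1-3\eps)L\in[0,1]$. By Kolmogorov's inequality, with probability at least $1/2$ all partial sums of the $x_l$ and of the $y_l$ stay within $\eps L/2$ of their means. On that event the constraints $r_l\le t_{l-1}$ hold, all ages $t_l-r_l$ are at most $(1-\eps)L$, and $\sum_l(x_l-y_l)\ge(1-8\eps)L$. Moreover,
\[
t_j-s=(1+O(\eps))\frac{\sigma-\hat\theta}{\sigma-2\hat\theta}\,L=(1+O(\delta))T_* .
\]
Finally, $R(r_0,t_0)\ge v\,h(s)/B$, by \eqref{eq:R} and $h'\le h$. The integral of $h$ over the stated range of times is thus at least
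\[
B^{-1}v\,h(s)(1-\eps)^{j+1}e^{\hat\theta(1-8\eps)L}\ge v^{B\eps}\,v\,b^{-\gamma}h(s).
\]
That range has length $O(\ell)$, and $v=c_*^\gamma$.
\end{proof}

\subsection{Population Regulation}

If $h<v^3/2$ throughout an interval, then $n'\le-vn+v^3$ there. Consequently, with $T_1=v^{-1}\log(2c_+/c_-)$,
\begin{equation}\label{eq:recur}
\text{every regulated interval of length }T_1\text{ contains a time at which }h\ge v^3/2 .
\end{equation}

\begin{proposition}\label{prop:reg}
Let a solution be regulated on $[0,t_1)$, with no strain faster than $\tau+\eps$ present there. Suppose that it is prepared, or that $t_1\ge v^{-2}$. Then $n(t_1)<c_+$ and $c(t_1-)>c_-$.
\end{proposition}

\begin{proof}
\emph{Overshoot.} By \eqref{eq:balance}, for $r\le t<t_1$,
\[
n(r)\le e^{-(t-r)}h(t)+e^{v(t-r)}c(t).
\]
Let $b=n(r)/3$. If $\frac12\log(1/b)\le t-r\le1/(2v)$, the first term is at most $c_+^{3/2}\le c_-\le c(t)$, and so $c(t)\ge b$. Apply Lemmas~\ref{lem:cutoff} and~\ref{lem:yield} to the founder $r$, with this $b$ when $t-r\le1/(2v)$ and with $b=c_-$ otherwise. In both cases, for the weight $F=1$,
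\[
v\,W^r(t)\le\psi(n(r))\,e^{-\eps(t-r)/2},\qquad\text{where}\quad \psi(n)=v^{-B\eps}(c_*/n)^\gamma .
\]
By \eqref{eq:super}, $h\le\Phi$, where $\Phi'=\psi(n)h-\frac\eps2\Phi$ and $\Phi(0)=h(0)\psi(n(0))/v$.

Let $H=c_*v^{-5\delta/2}$. Since $4(\gamma-1)<5/2$, we have $n\psi(n)\le H$ on $[c_-,c_+]$. Thus $G(n)=\int_n^{c_+}\psi$ lies in $[0,H\ell]$, and
\[
\big(\Phi+G(n)\big)'=v\,c\,\psi(n)-\tfrac\eps2\Phi\le vH-\tfrac\eps2\Phi .
\]
It follows that $\Phi(t)\le\Phi(0)e^{-\eps t/2}+H(\ell+1)$. Now $\Phi(0)\le H$ for a prepared solution, and $\Phi(0)\le H/v$ in general. Hence $\Phi\le2H\ell$ from time $t_*$ on, where $t_*=0$ in the prepared case and $t_*=\ell^2$ otherwise.

Let $t_0$ be the last time in $[t_*,t_1]$ with $n\le H$, or $t_*$ if there is none. The latter cannot happen in the prepared case. On $(t_0,t_1)$ we have $\psi(n)\le\eps/4$, so $\Phi'\le-\eps\Phi/4$ and $\int_{t_0}^{t_1}h\le8H\ell/\eps$. Since $n'\le-vn+2h$,
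\[
n(t_1)\le n(t_0)e^{-v(t_1-t_0)}+16H\ell/\eps\le H+16H\ell/\eps<c_+ .
\]

\emph{Undershoot.} Suppose $c(t_1-)\le c_-$. Then $c(t)\le b(t):=c_-e^{v(t_1-t)}$ for all $t<t_1$. In the prepared case this forces $t_1\ge3\delta\ell/v$.

If $t_1-\ell^2-T_1\ge1$, use \eqref{eq:recur} to choose $s_0\in[t_1-\ell^2-T_1,\,t_1-\ell^2]$ with $h(s_0)\ge v^3/2$. Otherwise the solution is prepared, and we take $s_0=1$, where $h(1)\ge h(0)u(0,1)\ge v^3/2$. Either way $t_1-s_0\ge\ell^2$, and $b(t)\in[c_-,3c_+]$ on $[s_0-1,t_1]$.

Apply Lemma~\ref{lem:growth} repeatedly, with $b=b(s_l-1)$, to obtain $s_0<s_1<\dots<s_p\in[t_1-3\ell,t_1)$. Since $|\log(c_*/b)|=O(\delta)\ell$ and $\eps=\delta^2$, each step gives
\[
\log h(s_{l+1})-\log h(s_l)\ge\frac{\gamma}{T_*}\int_{s_l}^{s_{l+1}}\Big(\log\frac{c_*}{b(t)}-B\delta^2\ell\Big)dt .
\]
The function $\log(c_*/b(t))$ is linear in $t$. It is at least $-3\delta\ell-2$ at $s_0$ and at least $4\delta\ell-1$ at $s_p$. The integrand therefore has mean at least $\delta\ell/4$ on $[s_0,s_p]$, and
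\[
\log h(s_p)\ge\log(v^3/2)+\tfrac{\delta}{8}(\ell^2-3\ell)>0 .
\]
This contradicts $h\le c_+<1$.
\end{proof}

\subsection{The Fate of Faster Strains}

The curve $x\mapsto(\tau e^{x/\tau},\tau+x)$ is tangent to the diagonal at $x=0$. By \eqref{eq:phi} and compactness, there are $\Delta,\kappa>0$, depending only on $K$, such that $\varphi(\alpha,\sigma)\le\varphi(\tau)-\kappa$ whenever
\begin{equation}\label{eq:pairs}
(\alpha,\sigma)=(\tau e^{\Delta/\tau},\tau+\Delta)\qquad\text{or}\qquad\alpha=\sigma\in[\tau+\Delta,K].
\end{equation}

\begin{proposition}\label{prop:select}
Let a solution be regulated on $[0,t_1)$, with $t_1\ge v^{-2}$ and $c_1(0)>0$. For $i\ge2$ and $t\le t_1$,
\[
c_i(t)\le\frac{C_v}{c_1(0)}\,e^{-p_ivt/2},\qquad p_i=\min\Big\{1,\frac{\tau_i-\tau}{\Delta}\Big\}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cutoff}, $u\le\ub_L$ and $N(0,t)\le h(0)\ub_L(t)$, where $L=L(c_-)=(1/\theta+O(\delta))\ell$. Regard $u$ and $R$ as a given environment. Define $m=m_{\alpha,\sigma}$ by the linear system
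\begin{equation}\label{eq:tracer}
\begin{aligned}
m'&=Z(t,t)-vm,&m(0)&=1,\\
\partial_ta&=-(\sigma+v)a+Z(t,t)+\alpha\textstyle\int_s^t(ua)(r,t)\,dr,&a(s,s)&=m(s),\\
\partial_tP&=-(\sigma+v)P+Z,&P(s,s)&=0,
\end{aligned}
\end{equation}
where $Z(s,t)=\alpha\int_0^s(u(P+aR))(r,t)\,dr$. For $\alpha=\sigma=\tau_i$, these are the equations of strain $i$ with the conversions of old hosts left out.

\emph{Step 1: well-separated strains decay.} Take $(\alpha,\sigma)$ as in \eqref{eq:pairs}. Let $F=F_{\theta(\alpha,\sigma)}$ and $V(t)=\int_0^tF'(t-s)P(s,t)\,ds$. The calculation of Lemma~\ref{lem:yield}, with \eqref{eq:F}, gives
\begin{equation}\label{eq:VP}
V'+Z(t,t)\le-vV+\alpha\int_0^tF(t-s)(uaR)(s,t)\,ds .
\end{equation}
Write $\hat\varphi=\varphi(\alpha,\sigma)$. By Lemma~\ref{lem:up}, $(V+m)'\le(\Psi-v)(V+m)$, where
\[
\Psi(t)=C\int_0^te^{\hat\varphi\min(t-s,L)}(uR)(s,t)\,ds .
\]
Since $\hat\varphi\ge2\alpha/\sigma\ge2>\vartheta$, the weight here is at most $e^{(\hat\varphi-\vartheta)L}F_\vartheta$. Lemma~\ref{lem:yield} and \eqref{eq:super} now give $\int_0^t\Psi\le Ce^{(\hat\varphi+\eps)L}\nu([0,t])$.

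By \eqref{eq:balance}, $\int_0^th\le c_+(1+vt)$. Also $e^{\varphi\ell/\theta}=1/(vc_*)$. Therefore
\[
\int_0^t\Psi\le C_v+v^{\kappa/\theta-B\delta}\,vt\le C_v+vt/2,
\]
and $m_{\alpha,\sigma}(t)\le C_ve^{-vt/2}$.

\emph{Step 2: nearby strains decay.} Write \eqref{eq:tracer} in integral form and expand it by Picard iteration. The result expresses $m_{\alpha,\sigma}(t)$ as a sum of integrals of terms $\alpha^je^{-\sigma y}$, against nonnegative measures that do not depend on $(\alpha,\sigma)$. So $m$ is nondecreasing in $\alpha$, and by H\"older's inequality it is log-convex in $(\log\alpha,\sigma)$. For $\sigma=\tau+p\Delta$ with $0<p<1$, we have $\sigma\le\tau e^{p\Delta/\tau}$, and hence
\[
m_{\sigma,\sigma}\le\big(m_{\tau,\tau}\big)^{1-p}\big(m_{\tau e^{\Delta/\tau},\,\tau+\Delta}\big)^p .
\]
Leaving out old hosts can only reduce a strain, so $m_{\tau,\tau}(t)\le c_1(t)/c_1(0)\le1/c_1(0)$. Together with Step 1, this proves the desired bound for $m_{\tau_i,\tau_i}$.

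\emph{Step 3: old hosts cost a constant factor.} Put $\alpha=\sigma=\tau_i$. Let $P^0$ solve
\[
\partial_tP^0=-(\sigma+v)P^0+Z^0,\qquad Z^0(s,t)=I_i(0,t)+\alpha\int_0^s(uP^0)(r,t)\,dr,\qquad P^0(s,s)=0 .
\]
The calculation behind \eqref{eq:VP} gives $V'+Z^0(t,t)\le-vV+F(t)I_i(0,t)$ for the corresponding $V$. As $F$ is bounded and $N(0,t)\le\ub_L(t)$, we get $\int_0^{t_1}e^{vt}Z^0(t,t)\,dt\le C_v$. By linearity,
\[
c_i(t)=c_i(0)m(t)+\int_0^tm(t';t)\,Z^0(t',t')\,dt',
\]
where $m(t';\cdot)$ solves \eqref{eq:tracer} from the state $m=1$, $a\equiv1$, $P\equiv0$ at time $t'$. The system preserves order. So $c_i\le C_vm$ will follow once we show that the solution started at time $0$ has
\begin{equation}\label{eq:harnack}
m(t')\ge e^{-vt'}\qquad\text{and}\qquad a(s,t')\ge e^{-vt'}/C_v\quad\text{for all }s\le t'.
\end{equation}

The first inequality is immediate, and it implies the second for $t'-s\le2$. At ages up to $2$, we have $u\ge1/2$ by \eqref{eq:ulower}, and $R(r,t)\ge e^{-2K}h(r)$ by \eqref{eq:R}. With $h'\le h$, this gives $h(t+y)\ge h(t)/B$ for $t\ge1$ and $0\le y\le1$. Combining these forward and backward bounds with \eqref{eq:recur}, we find $h\ge1/C_v$ throughout $[0,t_1)$. Hosts of age at most one then contribute at least $e^{-vt}/C_v$ to $Z(t,t)$ for $t\ge1$. Integrating the equation for $a$ over $[t'-1,t']$ gives \eqref{eq:harnack} for $t'-s>2$.
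\end{proof}

\subsection{Finite Degree and Unbounded Time}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Call a strain \emph{distant} if $\tau_i>\tau+\eps$, and let $f^k=\sum_{i\ge2}c_i^k$. We first draw three conclusions from Proposition~\ref{prop:closure}. Each is uniform over initial densities satisfying \eqref{eq:init}.

\emph{(i) There is $\xi\in(0,c_-/2)$ such that, for large $k$, the process stays regulated as long as the distant strains have total density at most $\xi$.} Otherwise there are $k\to\infty$ and first exit times $t_k$ before which the distant density tends uniformly to zero. Pass to a limit on $[0,t_k]$ if $t_k\le v^{-2}$, and on $[t_k-v^{-2},t_k]$ otherwise. The limit satisfies the hypotheses of Proposition~\ref{prop:reg}. But $n^k(t_k)=c_+$ gives $n(t_1)=c_+$, and $c^k(t_k)=c_-$ gives $c(t_1-)\le c_-$ because $e^{vt}c^k$ is nondecreasing. Either is a contradiction.

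\emph{(ii) For each $\chi>0$ there is $T(\chi)\ge v^{-2}$ such that the following holds for large $k$. If the process is regulated on $[s,t]$, with $T(\chi)\le t-s\le2T(\chi)$ and $c_1^k(s)\ge\min(\zeta,c_-/2)$, then $f^k(t)<\chi$.} Choose $T(\chi)$ so that the bounds in Proposition~\ref{prop:select} sum to less than $\chi$ at that time. Along a sequence of counterexamples, the upper limit of $c_i^k$ at the right endpoint is at most the right-continuous limit $c_i(t_1)$. This contradicts the proposition.

\emph{(iii) There is $\xi_0>0$ such that, for large $k$, distant strains starting with total density at most $\xi_0$ stay below $\xi$ on $[0,T(\xi)]$.} Otherwise, take a limit in which their initial densities vanish. By \eqref{eq:fresh}, each then obeys a homogeneous linear Volterra system with zero data, so it vanishes identically. This is a contradiction.

Now assume \eqref{eq:init2}, and write $T_0=T(\xi)$. By (iii), (i) and (ii), the process is regulated on $[0,T_0]$, and $f^k(T_0)<\xi$. Suppose $t>T_0$ is the first later time at which $f^k(t)=\xi$. By (i), the process is regulated up to $t$. Apply (ii) on $[0,t]$ if $t\le2T_0$. Otherwise apply it on $[t-T_0,t]$, at whose left endpoint $c_1^k\ge c_--\xi\ge c_-/2$. In both cases $f^k(t)<\xi$, a contradiction.

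So the process is regulated forever, and $c_1^k\ge c_-/2$ from time $T_0$ on. A final use of (ii), with $\chi=\eta c_-$, gives $f^k(t)\le\eta c^k(t)$ for all $t\ge T_0+T(\chi)$.
\end{proof}

\subsection{Other Substrates}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
We show that the densities at a fixed time $t$ have limits that do not depend on the sequence $G_k$. Comparison with $\TT_k$ then proves the theorem.

Place initial hosts and consumers as Poisson processes, and discard any that share a site. Intensities $(1+o(1))h(0)/k$ and $(1+o(1))c_i(0)/k$ reproduce the initial law. Give each initial host a Yule tree of potential descendants on $[0,t]$, placing each child at a uniform neighbor of its parent. Call an initial individual together with its descendants a \emph{family}. Give each individual an exponential lifespan of rate $v$, to be used as a consumer, and give each ordered pair a standard exponential variable $E$. A potential birth happens if the parent is a living host and the site is empty. A consumer of strain $i$ converts an adjacent host once the two have been present together for time $E/\tau_i$. This constructs the process for finitely many families, and in general by the usual limit.

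Link two families when they have members at equal or adjacent sites. Explore the links outward from a marked individual at a given site. Simple random walk is reversible, so families with a marked member adjacent to a given site have an intensity, as abstract marked trees, that is independent of $G_k$ up to a factor $1+o(1)$. Those with a member \emph{at} that site have intensity smaller by a factor $k$. A random-walk step hits a prescribed site with probability at most $1/k$. It lands next to a prescribed site, other than its origin, with probability $o(1)$. Hence, for each $r$, the first $r$ layers of families converge in total variation to a tree of families joined by Poisson links, with no shared sites. Its law does not depend on $G_k$.

On this tree, a change in one family can affect a linked family only through an attack, after a delay of at least $E/K$. Family sizes have finite second moments, so the mean number of self-avoiding chains of $r$ links is at most $A^r$ for some $A=A(t)$. Each has total delay at most $t$ with probability at most $(Kt)^r/r!$. Thus the marked individual's state at time $t$ is determined by the first $r$ layers, except with probability $(AKt)^r/r!+o(1)$. The densities are integrals of that state against $k$ times the intensity of individuals at one site, a finite measure. Let $k\to\infty$ and then $r\to\infty$.
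\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Pair Approximation}

Let $y_i$ and $z$ be $k^2$ times the probabilities that an ordered edge joins a host to a strain-$i$ consumer and to a host, respectively. The pair approximation of \cite[Chapter 8]{thesis}, applied to our rates, becomes for $k\to\infty$
\begin{align*}
h'&=h-\lambda h,& y_i'&=hc_i+\tau_iy_iz/h-(\tau_i+v+\lambda)y_i,\\
c_i'&=\tau_iy_i-vc_i,& z'&=2h(1+h)-2\lambda z,
\end{align*}
where $\lambda=\sum_j\tau_jy_j/h$. A resident of transmissibility $\tau$ has the equilibrium $h=v/\tau$, $c=1/\tau$. The linearized equations for a rare strain $\sigma$ have determinant $v(1+v)(1-\sigma/\tau)$, and negative trace when $\sigma\le\tau$. So the rare strain invades exactly when it is faster.

The approximation thus reverses the direction of selection. It also keeps the consumer density at $1/\tau$ as $v\to0$, whereas the true density is near $v^{1/\gamma}$. It fails on a graph with no loops at all. The chains of infection that matter cross a number of edges proportional to $\log(1/v)$, and pair statistics do not record them.

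\subsection{Substrate Topology}

The simulations on random regular graphs in \cite{thesis} used degree four and a death rate comparable to the host birth rate. They lie outside our regime, and our theorems do not conflict with them. The theorems do show that restraint can be selected without large spatial distances. Hosts are born next to their parents, and this alone makes families into patches that a consumer can harvest slowly or exhaust quickly.

\subsection{Conclusions}

For long-lived consumers at large degree, selection points toward lower transmissibility throughout the range $[5,K]$. Several limits of this result should be kept in view. At fixed $k$ we reduce the faster strains to a share $\eta$, and we do not prove that they become extinct. On $\mathbb Z^d$ the dimension is chosen after the time horizon, and nothing is proved for $d=2$. The initial densities must satisfy \eqref{eq:init}, and our constants are not explicit. Finally, we have not found where the descent stops. Below transmissibility $4$ the chase becomes supercritical \cite{aldous} and the exponent $\theta$ ceases to be real. Whether evolution there reaches a stable value or splits into two strains is open, and equations \eqref{eq:u}--\eqref{eq:I} give an exact setting in which to ask.

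\end{document}
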